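# Compact Linear Programs for Partitioning Hypergraphs of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-cut dominant of a hypergraph is the set of vectors that dominate a convex combination of incidence vectors of $k$-cuts. We prove that, for every fixed $k$, the $k$-cut dominant of a hypergraph with $n$ vertices and $m$ hyperedges is a projection of a polyhedron with $m\,n^{O(1)}$ inequalities. The hyperedges may have any size. The same holds when every component must contain at least $h$ vertices, for fixed $h$. We also obtain an exact linear program of polynomial size for partitioning sums of submodular functions of bounded arity. The exponents depend on the fixed parameters. We bound the size of these programs, not the time needed to construct them.

## 1 Introduction

A *hypergraph* $G=(V,E)$ consists of a set $V$ of $n$ vertices and a family $E$ of $m\ge1$ subsets of $V$. Its *rank* is the maximum size of a hyperedge. A *$k$-partition* $P=[X_1,\dots,X_k]$ divides $V$ into $k$ non-empty *components*. It is *$h$-size* if every component has at least $h$ vertices. Let $\delta(P)$ be the set of hyperedges that meet two or more components. Given $w:E\to\Re_+$, the *hypergraph $k$-cut problem* asks to minimize $w(P)=\sum_{e\in\delta(P)}w(e)$.

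The polyhedron of this problem is the *dominant*
$$D_{k,h}(G)=\operatorname{conv}\{\chi^{\delta(P)} \mid P\text{ is an $h$-size $k$-partition}\}+\Re_+^E .$$
An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is the number of its inequalities.

For fixed $k$, the hypergraph $k$-cut problem has a randomized polynomial-time algorithm due to Chandrasekaran, Xu and Yu [8], and a deterministic one due to Chandrasekaran and Chekuri [7]. Beideman, Chandrasekaran and Xu [6] gave a randomized algorithm for fixed $k$ and $h$. Such algorithms do not imply small extended formulations, as Rothvoss [17] showed for matchings.

Okumoto, Fukunaga and Nagamochi [16], whose algorithms are built on $h$-size partitions, also described a linear programming approach. They try every choice of $k$ terminals and apply the relaxation of Garg, Vazirani and Yannakakis [11]. One can equally choose $h$ terminals per component and combine all choices by Balas's construction [3]. This gives a single program of polynomial size with integrality gap at most $2-2/k$, which is exact for $k=2$. For non-negative submodular functions, the same factor follows from Ene, Vondrák and Wu [9]. We know of no better published bound for $k\ge3$ and unbounded rank.

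In this paper, we ask whether a small linear program has to lose anything, and we show that it does not. For fixed $k$ and $h$, the dominant $D_{k,h}(G)$ of every hypergraph has an extended formulation of size $m\,n^{O(1)}$ (Theorem 6). This follows from a bound that allows arbitrary restrictions on the component sizes (Theorem 5). We also treat sums of submodular functions of bounded arity (Theorem 7). Table 1 compares the bounds.

Table 1: Upper bounds on the integrality gap of polynomial-size linear programs, for fixed $k\ge3$ and $h$

| Objective | Previous | This paper |
|---|---|---|
| Hypergraph cut, any rank | $2-2/k$ [11, 16] | $1$ |
| Sum of non-negative submodular functions of bounded arity | $2-2/k$ [9] | $1$ |

Our program is a relaxation in the style of Sherali and Adams [19], whose variables also describe fingerprints of the components. Fingerprints recognize a set from a list of polynomial length. For a set outside the list, a randomized procedure shows that its cut is heavy. The errors of this procedure must be paid for by a margin above the optimum.

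With large hyperedges there may be no margin at all. If $E=\{V\}$, for example, all $k$-partitions are optimal. The key step is an uncrossing theorem for nearly minimum partitions with many components (Theorem 2). It lets us fix a bounded number of vertices so that the possible loss is at most a constant times the margin, however small both are.

Several tools come from elsewhere. The relation between protocols and extended formulations is developed in [10]. Descending a formula is the method of Karchmer and Wigderson [13], and Bazzi et al. [4] applied it to threshold formulas to construct linear programs. Our fingerprints are low-degree extensions [2], analyzed one variable at a time as in [14].

Section 2 defines the program, and Section 3 proves the properties of partitions that we need. Section 4 creates the margin, and Section 5 uses it. Section 6 proves the main theorems.

## 2 Preliminaries

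### 2.1 Notations

Fix integers $k,q\ge2$. Constants in $O(\cdot)$ and the word "bounded" depend only on $k$ and $q$. Let $V=\{1,\dots,n\}$. We assume that $n$ is sufficiently large, since otherwise all partitions can be listed.

Write $\overline Y=V\setminus Y$. Let $\delta(Y)$ be the set of hyperedges meeting both $Y$ and $\overline Y$, and let $d(Y)$ be its weight. An *$(S,T)$-set* is a set $Y$ with $S\subseteq Y\subseteq\overline T$. Let $c(S,T)$ be the minimum of $d$ over all $(S,T)$-sets, with $c(S,T)=+\infty$ if $S\cap T\ne\emptyset$. A partition *refines* $Y$ if each component lies in $Y$ or in $\overline Y$.

Throughout, $\lambda\ge0$ is a number such that
$$w(\Pi)\ge\lambda\quad\text{for every partition $\Pi$ with at least $q$ components.}\tag{1}$$

Let $\Omega\neq\emptyset$ be the set of ordered $k$-partitions $P=[X_1,\dots,X_k]$ whose vector $(|X_1|,\dots,|X_k|)$ lies in some prescribed set. The program will depend on $G$, $\Omega$ and $q$, but not on $w$ or $\lambda$.

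### 2.2 Local distributions

A *query* is a function on $\Omega$. Section 2.3 lists $n^{O(1)}$ sets of queries, called *packets*, each taking $n^{O(1)}$ joint values. A *view* consists of at most $C$ packets and at most one query of the form "is $e\in\delta(P)$?". Here $C$ is a sufficiently large constant.

A *local distribution* $y$ assigns to each view a probability distribution on those tuples of values that some $P\in\Omega$ attains. Any two views must induce the same distribution on their common queries. These conditions are linear, and their only inequalities are non-negativity constraints. Hence
$$R=\{z\in\Re^E\mid \text{some local distribution $y$ has } z_e\ge y(e\in\delta(P))\text{ for all }e\in E\}$$
has an extended formulation of size $m\,n^{O(1)}$. Clearly $\chi^{\delta(P)}\in R$ for every $P\in\Omega$.

Fix $y$. An *event* $A$ is a conjunction of answers to queries lying in one view, so $y(A)$ is well defined. We ignore events with $y(A)=0$, and define
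$$\operatorname{cost}(A)=\sum_{e\in E}w(e)\,y(e\in\delta(P)\mid A).$$

A *procedure* is a decision tree that asks queries about an unknown $P\in\Omega$. Each path of our procedures uses a bounded number of packets. We choose $C$ so large that every conjunction considered below lies in a view.

If a procedure starts at $A$ and has leaves $A'$, induction on the tree gives
$$\sum_{A'}y(A'\wedge B)=y(A\wedge B)\tag{2}$$
for any further event $B$. Thus $y$ defines a probability distribution on the leaves, and $\operatorname{cost}(A)$ is the average of their costs. By (2), the outcomes of two procedures also have a joint distribution that does not depend on their order.

**Lemma 1.** *Let $x(v)=y(v\in X_i\mid A)$. Then $\operatorname{cost}(A)\ge\int_0^1d(\{v\mid x(v)>\theta\})\,d\theta$. In particular, if $A$ implies that $X_i$ is an $(S,T)$-set, then $\operatorname{cost}(A)\ge c(S,T)$.*

*Proof.* For $u,v\in e$, we have $y(e\in\delta(P)\mid A)\ge y(u\in X_i,\,v\notin X_i\mid A)\ge x(u)-x(v)$. The integral equals $\sum_ew(e)(\max_ex-\min_ex)$. □

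### 2.3 The packets

Put $N=\lceil\log_2n\rceil$ and $L=\lceil\log n/\log N\rceil$. A chain $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_L=V$ is *good* for a family $\mathcal D\subseteq2^V$ if, for all $D\in\mathcal D$ and all $\ell$, the condition $D\cap I_{\ell-1}=\emptyset$ implies $|D\cap I_\ell|\le N^3$. The next proof uses the sampling argument of Newman [15].

**Lemma 2.** *Some set of $n^{O(1)}$ chains contains a good chain for every $\mathcal D$ with $|\mathcal D|\le(n+1)^{8q}$.*

*Proof.* For $\ell=L,\dots,2$, obtain $I_{\ell-1}$ by keeping each vertex of $I_\ell$ independently with probability $1/N$. The expected size of $I_1$ is at most $N$, so $|I_1|>N^3$ has probability at most $N^{-2}$. For $\ell\ge2$, a given $D$ violates the condition with probability at most $e^{-N^2}$.

Hence the chain is good for a given $\mathcal D$ with probability at least $1/2$. There are at most $2^{n(n+1)^{8q}}$ non-empty families $\mathcal D$, so $n(n+1)^{8q}+1$ independent chains suffice. □

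Fix such a set of chains. For one of these chains, an index $\ell$ and a prime $p\le N^8$, we call the sets
$$J_j=I_{\ell-1}\cup\{v\in I_\ell\mid (v\bmod p)<j\},\qquad 0\le j\le p,\tag{3}$$
*masks*. Notice that $J_0=I_{\ell-1}$ and $J_p=I_\ell$.

Let $\mathbb F$ be a field of characteristic two with $N^{20q}\le|\mathbb F|<2N^{20q}$. Choose $H\subseteq\mathbb F$ of size $b=\lceil\sqrt N\rceil$. Put $\kappa=\lceil\log n/\log b\rceil=O(N/\log N)$, and embed $V$ in $H^\kappa$.

For $Y\subseteq V$, there is a unique polynomial of degree less than $b$ in each variable that equals the indicator of $Y$ on $H^\kappa$. Its value at a *seed* $r\in\mathbb F^\kappa$ is the *fingerprint* $\varphi_r(Y)$. There are $n^{O(1)}$ seeds.

We also use $\psi_\zeta(Y)=\sum_{v\in Y}\zeta^v$ for $\zeta\in\mathbb K$. Here $\mathbb K$ is a field of characteristic two and size $n^{O(1)}$, which is specified in Section 6.

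We use the following *formulas* in the variables $[v\in X]$, $v\in V$. All have binary gates and depth $O(\log n)$.

- The single variables.
- For each $a\in\{1,\dots,n\}$, a formula of AND and OR gates for "$|X|\ge a$". Such formulas of depth $O(\log n)$ exist by [1].
- Balanced XOR trees for each bit of $\varphi_r(X\cap J)$ and of $\psi_\zeta(X)$, for all seeds $r$, masks $J$ and $\zeta\in\mathbb K$. Those for $\varphi_r(X\cap J)$ use only variables in $J$.

The packets are as follows, where $X$ ranges over $X_1,\dots,X_k$.

1. The single queries $|X|$, $\psi_\zeta(X)$, and "which component contains $v$?". Asking the last one is called *reading* $v$.
2. For a mask $J$ and an axis-parallel line in $\mathbb F^\kappa$, the values $\varphi_r(X\cap J)$ for all $r$ on the line.
3. For a chain, a seed $r$ and numbers $\ell,p,j$, the values $\varphi_r(X\cap J)$, where $J$ ranges over $I_1,\dots,I_L$ and the masks visited by the binary search on $0,\dots,p$ that ends at $j,j+1$.
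4. For a formula and a root-to-leaf path, the values on $X$ of the nodes of the path and their siblings.

A packet of type 2 takes at most $|\mathbb F|^b$ joint values, and one of type 3 takes at most $|\mathbb F|^{L+O(\log N)}$. Both numbers are $n^{O(1)}$. The remaining size bounds are immediate.

**Lemma 3.** *Suppose that one of the formulas is known to take different values on $X$ and on a given set $Y$. Then a procedure using one packet per path finds a vertex of $X\triangle Y$ and determines its side. If $|X|$ is known, it finds a vertex of $X\setminus Y$ when $|Y|<|X|$, and a vertex of $Y\setminus X$ when $|Y|>|X|$.*

*Proof.* If a gate takes different values on $X$ and $Y$, then so does one of its inputs. Descend in this way to a variable. At an AND or OR gate, the input can be chosen to differ in the same direction. For the last claim, use the threshold $\max\{|X|,|Y|\}$. □

The usual error bound for fingerprints remains valid for local distributions. Put $\varepsilon=\kappa b/|\mathbb F|$.

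**Lemma 4.** *Let $J$ be a mask and $Z\subseteq J$. Suppose that $A$ implies $\varphi_r(X\cap J)\ne\varphi_r(Z)$ for some fixed seed $r$. Then a uniformly random seed $r'$ satisfies*
$$\mathbb E_{r'}\;y\big(A\wedge[\varphi_{r'}(X\cap J)=\varphi_{r'}(Z)]\big)\le\varepsilon\,y(A).$$

*Proof.* Let $r^j=(r'_1,\dots,r'_j,r_{j+1},\dots,r_\kappa)$, and let $B_j$ be the event that the two fingerprints agree at $r^j$. Then $y(A\wedge B_0)=0$.

Fix $r'_1,\dots,r'_{j-1}$. The seeds $r^{j-1}$ and $r^j$ lie on a fixed axis-parallel line. Take a view containing $A$ and the packet of this line. In each of its tuples, the difference of the fingerprints along the line is a polynomial of degree less than $b$. If it is non-zero at $r^{j-1}$, it has fewer than $b$ roots. Therefore
$$\mathbb E\,y(A\wedge B_j)\le\mathbb E\,y(A\wedge B_{j-1})+\frac{b}{|\mathbb F|}\,y(A).$$
Summing over $j$ proves the lemma. □

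## 3 Basic properties of partitions

Sets $Y_1,\dots,Y_t$ form a *star* if each contains a vertex that lies in none of the others. The following theorem is a quantitative variant of the uncrossing theorem of Chandrasekaran and Chekuri [7, Theorem 3.1].

**Theorem 1.** *Let $Y_1,\dots,Y_t$ be a star with $t\ge4q$. Let $L_p$ be the set of vertices in at least $p$ of these sets, and let $D_j=Y_j\setminus L_2$. Let $\Pi^*$ be the partition formed by the non-empty sets among $D_1,\dots,D_t,L_2,\overline{L_1}$. Then*
$$3\lambda+w(\Pi^*)\le2\Big(\sum_{j=1}^td(Y_j)-\sum_{p=3}^td(L_p)\Big).$$

*Proof.* Let $\beta_e$ be the coefficient of $w(e)$ inside the parentheses. Let $\alpha$ and $\omega$ be the minimum and maximum number of sets $Y_j$ containing a vertex of $e$. Then $e$ lies in at least $\omega-\alpha$ of the cuts $\delta(Y_j)$. It lies in exactly $\max\{\omega,2\}-\max\{\alpha,2\}$ of the cuts $\delta(L_p)$ with $p\ge3$. Hence
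$$\beta_e\ge\min\{\omega,2\}-\min\{\alpha,2\}\ge0.$$
In particular, $\beta_e\ge1$ if $e\in\delta(\Pi^*)$ and $e$ meets at most one $D_j$.

If $e$ meets two of the sets $D_j$, then no $Y_j$ contains $e$, and $\alpha\le1$. So $e$ lies in at least $\max\{\omega,2\}$ cuts $\delta(Y_j)$, and $\beta_e\ge2$.

Take three disjoint groups of $q-1$ sets $D_j$. Each group, together with the rest of $V$, is a $q$-partition coarser than $\Pi^*$. By the bounds above, $e$ is cut by at most $2\beta_e$ partitions among these three and $\Pi^*$. The theorem follows from (1). □

The next consequence is essentially due to Beideman, Chandrasekaran and Wang [5].

**Lemma 5.** *For every $Y\subseteq V$, there are $S\subseteq Y$ and $T\subseteq\overline Y$ with $|S|,|T|<4q$ and $c(S,T)\ge\min\{d(Y),\lambda\}$.*

*Proof.* Put $\theta=\min\{d(Y),\lambda\}$, and take an inclusion-minimal pair $S\subseteq Y$, $T\subseteq\overline Y$ with $c(S,T)\ge\theta$. By symmetry, it suffices to rule out $|T|\ge4q$.

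By minimality, each $u\in T$ has a set $Y_u\supseteq S$ with $Y_u\cap T=\{u\}$ and $d(Y_u)<\theta$. These sets form a star, and $L_p$ is an $(S,T)$-set for $p\ge2$. Theorem 1 gives $4\lambda\le3\lambda+w(\Pi^*)<4\theta$, a contradiction. □

The next theorem is in the spirit of the non-crossing theorems of [16]. It says that a nearly minimum partition with many components can be imposed on one side of a light cut almost for free.

**Theorem 2.** *Let $\Pi$ have at least $4q$ components and $w(\Pi)\le\lambda+s$. Let $d(Y)<\lambda-s$. Then, for some $B\in\{Y,\overline Y\}$, the hyperedges of $\delta(\Pi)$ contained in $B$ have weight at most $s$.*

*Proof.* Suppose that $q-1$ components of $\Pi$ are disjoint from $Y$. Together with the rest of $V$, they form a $q$-partition. Its cut has weight at least $\lambda$, lies in $\delta(\Pi)$, and includes no hyperedge contained in $Y$. Hence $B=Y$ works. Similarly, $B=\overline Y$ works if $q-1$ components lie in $Y$.

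Otherwise at least $2q$ components meet both sides. Choose two disjoint groups of $q-1$ of them. Intersect the first group with $Y$ and the second with $\overline Y$, and complete each to a $q$-partition by adding the rest of $V$.

A hyperedge cut by one of these two partitions lies in $\delta(\Pi)\cup\delta(Y)$. One cut by both lies in $\delta(\Pi)\cap\delta(Y)$. Thus $2\lambda\le w(\Pi)+d(Y)<2\lambda$, a contradiction. □

## 4 Procedure for creating a margin

In Sections 4 and 5, we consider one component $X=X_i$. We say that an event $A$ *excludes* a set $Y$ (for $X$) if some fixed formula takes different values on $X$ and $Y$ whenever $A$ holds.

Let $\Phi(Z)$ be the minimum weight of a partition that refines $Z$ and has at least $4q$ components. For disjoint $S$ and $T$, define the *margin*
$$\sigma(S,T)=\min\{\Phi(Z)\mid Z\text{ is an $(S,T)$-set}\}-\lambda\ \ge0 .$$
Our aim is to fix a few vertices so that
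$$c(S,T)\ge\lambda-q\,\sigma(S,T).\tag{4}$$

Suppose that $a=|X|$ is known and that $X$ is an $(S,T)$-set. For a family $\mathcal B$, let $U^-(\mathcal B)$ be the union of its members of size at most $a$. Let $U^+(\mathcal B)$ be the intersection of its members of size at least $a$. An empty union is $\emptyset$, and an empty intersection is $V$. Call $\mathcal B$ *wide* if $|U^-(\mathcal B)|\ge a$ or $|U^+(\mathcal B)|\le a$.

Let $\mathcal B_s$ be the family of $(S,T)$-sets $Z$ with $\Phi(Z)\le\lambda+s$. The empty family is not wide, and any family containing $X$ is wide. So there is a least $s\ge0$ for which $\mathcal B_s$ is wide. We call it the *critical value*. It cannot decrease when $S$ and $T$ grow.

Let $\mathcal L_1$ consist of the sets $U^\pm(\mathcal B_s)$ at the critical value, over all possible $a$ and $(S,T)$ with $|S|+|T|\le2q$. Then $|\mathcal L_1|=n^{O(1)}$.

**Procedure MARGIN**

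**Input:** An event that fixes $a=|X|$ and excludes every member of $\mathcal L_1$

**Output:** Sets $S\subseteq X$ and $T\subseteq\overline X$

**Step 1:** Set $S=T=\emptyset$. Execute Step 2 for $j=1,\dots,q$.

**Step 2:** Let $s_j$ be the current critical value. Find $Z_j\in\mathcal B_{s_j}$ and vertices $u_j\in Z_j\setminus X$ and $v_j\in X\setminus Z_j$. Add $v_j$ to $S$ and $u_j$ to $T$.

**Step 3:** Let $s$ be the current critical value, and let $\mathcal B$ be the family of $(S,T)$-sets $Z$ with $\Phi(Z)<\lambda+s$. Add a vertex of $X\setminus U^-(\mathcal B)$ to $S$ and a vertex of $U^+(\mathcal B)\setminus X$ to $T$. Output $(S,T)$.

**Theorem 3.** *MARGIN can be executed with a bounded number of packets per path. Its output satisfies (4) and $|S|+|T|\le2q+2$.*

*Proof.* First, consider Step 2. Suppose that $U=U^-(\mathcal B_{s_j})$ has $|U|\ge a$; the other case is symmetric.

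If $|U|>a$, Lemma 3 finds $u_j\in U\setminus X$. If $|U|=a$, it finds some $v\in U\triangle X$, because $U$ is excluded. Then either $v$ serves as $u_j$, or Lemma 3 applied to the larger set $U\cup\{v\}$ gives $u_j$.

Choose $Z_j\in\mathcal B_{s_j}$ with $u_j\in Z_j$ and $|Z_j|\le a$. Lemma 3 applied to $Z_j\setminus\{u_j\}$ gives $v_j$.

In Step 3, $\mathcal B$ is not wide, so Lemma 3 finds both vertices. Afterwards no member of $\mathcal B$ is an $(S,T)$-set. Hence $\sigma(S,T)\ge s\ge s_j$ for all $j$.

It remains to show that $d(Y)\ge\lambda-qs$ for every $(S,T)$-set $Y$ of the output pair. We may assume that $d(Y)<\lambda-s$. Apply Theorem 2 to a partition $\Pi_j$ attaining $\Phi(Z_j)$, and let $B_j\in\{Y,\overline Y\}$ be the resulting side. Delete $\delta(Y)$ and, for each $j$, the hyperedges of $\delta(\Pi_j)$ contained in $B_j$. The deleted weight is at most $d(Y)+qs$.

Let $x_j$ be the one of $u_j,v_j$ that lies in $B_j$. Then $Z_j$ and $Y$ disagree at $x_j$. For $l<j$, they agree at $x_l$, since $x_l$ was fixed before $Z_j$ was chosen. If $x_l\notin B_j$, the deletion of $\delta(Y)$ disconnects $x_l$ from $x_j$. If $x_l\in B_j$, then $Z_j$ separates the two vertices, and no hyperedge of $\delta(Z_j)$ meeting $B_j$ remains.

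Thus $x_1,\dots,x_q$ lie in different connected components, and (1) gives $d(Y)+qs\ge\lambda$. □

## 5 Procedure for using the margin

Let $(S_0,T_0)$ satisfy (4) with $s=\sigma(S_0,T_0)>0$. Put
$$\tau=\lambda+\frac s8,\qquad\eta=\frac{s}{16q}.$$
For $S\supseteq S_0$ and $T\supseteq T_0$ with $c(S,T)<\tau$, let $\mathcal F(S,T)$ be the family of $(S,T)$-sets $Y$ with $d(Y)<c(S,T)+\eta$.

**Lemma 6.** *Neither $\mathcal F(S,T)$ nor the family of its complements contains a star of $4q$ sets.*

*Proof.* Suppose that $\mathcal F(S,T)$ contains one, and write $c=c(S,T)$. Every $L_p$ in Theorem 1 is an $(S,T)$-set, so
$$3\lambda+w(\Pi^*)<4c+8q\eta<4\lambda+s.$$
But $\Pi^*$ refines the $(S_0,T_0)$-set $L_2$ and has at least $4q$ components. This contradicts the definition of $s$. The argument for complements is the same, since $d$ and $\Phi$ are symmetric. □

In particular, $\mathcal F=\mathcal F(S,T)$ shatters no set of $4q$ vertices. By Sauer's lemma [18], its members have at most $(\nu+1)^{4q}$ distinct intersections with any set of $\nu$ vertices. Hence Lemma 2 provides a chain that is good for $\{Y\triangle Y'\mid Y,Y'\in\mathcal F\}$.

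The next lemma uses stars to bound a region of disagreement, as is done in active learning [12].

**Lemma 7.** *For such a chain, suppose that the members of $\mathcal F'\subseteq\mathcal F$ agree on $I_{\ell-1}$. Let $W$ be the set of vertices in $I_\ell$ on which they do not all agree. Then $|W|\le8qN^3$, and the vertices of $W$ are distinct modulo some prime $p\le N^8$.*

*Proof.* Fix $Y_0\in\mathcal F'$. The sets $(Y\triangle Y_0)\cap I_\ell$ with $Y\in\mathcal F'$ cover $W$ and have size at most $N^3$. In a minimal subcover, each set has a vertex of its own. The members $Y$ whose vertex lies outside $Y_0$ form a star, and so do the complements of the other members. By Lemma 6, the subcover has fewer than $8q$ sets.

The differences of distinct vertices in $W$ have $O(N^7)$ prime divisors in total, which is less than the number of primes up to $N^8$. □

To *probe* a mask $J$ with a family $\mathcal F'$ and a seed $r$, we ask for $\varphi_r(X\cap J)$. The probe returns the first set, in a fixed order, of the list $\{Y\cap J\mid Y\in\mathcal F'\}$ that has this fingerprint. It *fails* if there is none. All choices below are made by fixed rules that do not depend on the seed, apart from the formula used in Step 4.

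**Procedure RAISE**

**Input:** The pair $(S,T)=(S_0,T_0)$

**Step 1:** If $c(S,T)\ge\tau$, stop. Otherwise begin a new round. Put $\mathcal F=\mathcal F(S,T)$, choose a good chain, and draw a new uniformly random seed.

**Step 2:** Set $Z_0=\emptyset$. For $\ell=1,\dots,L$, probe $I_\ell$ with $\mathcal F'=\{Y\in\mathcal F\mid Y\cap I_{\ell-1}=Z_{\ell-1}\}$, and call the result $Z_\ell$. At the first failure, go to Step 3. If no probe fails, stop and *report* $Z_L$.

**Step 3:** Take $W$ and $p$ from Lemma 7, and consider the masks (3). We have a success at $J_0$, with result $Z_{\ell-1}$, and a failure at $J_p$. By binary search, probing with $\mathcal F'$, find $j$ with a success at $J_j$ and a failure at $J_{j+1}$. Let $Z$ be the result at $J_j$.

**Step 4:** Read the vertex of $W\cap(J_{j+1}\setminus J_j)$, if there is one. Consider the members $Y\in\mathcal F'$ that satisfy $Y\cap J_j=Z$ and agree with this answer. If there are any, they have a common intersection $Z'$ with $J_{j+1}$. In that case, use the failed probe and Lemma 3 to find a vertex of $(X\cap J_{j+1})\triangle Z'$.

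**Step 5:** Add $Z$ to $S$ and $J_j\setminus Z$ to $T$. Add each vertex obtained in Step 4 to $S$ if it is in $X$, and to $T$ otherwise. Go to Step 1.

After Step 5, no member of the old family $\mathcal F$ is an $(S,T)$-set. So $c(S,T)$ increases by at least $\eta$, possibly to $+\infty$. By (4), there are at most $16q(q+1)$ rounds. Each round uses at most three packets.

A *claim* of a run is a statement "$v\in X$" for $v\in S$, or "$v\notin X$" for $v\in T$. A run that reports $Z_L$ also claims, for each $v$, that $X$ and $Z_L$ agree at $v$. Claims can be false because fingerprints can collide.

**Lemma 8.** *Start RAISE at an event implying that $X$ is an $(S_0,T_0)$-set. Continue each run by any procedure that uses one packet per path and then names one claim. On average over the seeds, the named claim is false with probability $o(1)$. This bound depends only on $n$ and $q$.*

*Proof.* By Lemma 7 and Sauer's lemma, the lists probed in one round have at most $M=N(8qN^3+1)^{4q}$ entries in total. Notice that $M\varepsilon=o(1)$.

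Fix a round and the earlier seeds, and condition on the node at which the round begins. Let $r$ be its seed. Run Steps 2 and 3 of this round a second time with an independent seed $r'$. We say that the two runs *diverge* if their sequences of probe results differ.

At the first difference, both runs probe the same mask with the same list, and some entry matches under exactly one seed. Apply Lemma 4 to each leaf of the run with $r$ and each entry that does not match there. It follows that divergence through an entry matching only under $r'$ has probability at most $M\varepsilon$. By symmetry and (2), the runs diverge with probability at most $2M\varepsilon$.

Now complete RAISE and its continuation, read the vertex $v$ of the named claim, and only then perform the second run. By (2), the probability of divergence is unchanged. Let $\pi$ be the probability that the named claim is false and comes from a probe result of the fixed round.

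Consider a leaf where this happens, reached before the second run, and let $Z$ be that result and $J$ its mask. The leaf implies $\varphi_v(X\cap J)\ne\varphi_v(Z)$, where $v$ is regarded as a seed. By Lemma 4, $Z$ also fails to match under $r'$ with probability at least $1-\varepsilon$, and then the runs diverge. Hence $(1-\varepsilon)\pi\le2M\varepsilon$.

Claims that do not come from probe results are true. Summing over the bounded number of rounds proves the lemma. □

Let $\mathcal L_2$ consist of all sets that RAISE can report, over all $i$, all inputs with $|S_0|+|T_0|\le2q+2$, all seeds and all answers. A run is determined by these inputs and seeds and by a bounded number of packets with their values. RAISE never uses $\psi$. Thus $\mathcal L=\mathcal L_1\cup\mathcal L_2$ satisfies $|\mathcal L|\le\Lambda$, where $\Lambda=n^{O(1)}$ is independent of $w$, $\lambda$ and $\mathbb K$.

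We call an event *separated* if, for some $i$, it fixes $|X_i|$ and excludes every member of $\mathcal L$ for $X_i$.

**Theorem 4.** *Every separated event $A$ that uses a bounded number of packets has $\operatorname{cost}(A)\ge\lambda$.*

*Proof.* Run MARGIN. It suffices to treat one leaf, with output $(S_0,T_0)$ and margin $s$. If $s=0$, the result follows from (4) and Lemma 1. Otherwise run RAISE, and name a claim at each leaf $A'$ as follows.

- If a set is reported, it belongs to $\mathcal L$ and is excluded. Lemma 3 finds a false claim.
- If $S\cap T\ne\emptyset$, reading a common vertex gives a false claim.
- Otherwise, name the claim that is most likely to be false given $A'$.

Let $\pi(A')$ be the conditional probability that the named claim is false. We show that
$$\operatorname{cost}(A')\ge\tau-2\pi(A')\,(\tau-\lambda+qs).\tag{5}$$
For $0<\theta<1$, the level sets in Lemma 1 are $(S_0,T_0)$-sets, so their cuts weigh at least $\lambda-qs$. This proves (5) when $\pi(A')\ge1/2$, which includes the first two cases. In the remaining case, the level sets with $\pi(A')<\theta<1-\pi(A')$ are $(S,T)$-sets, and their cuts weigh at least $\tau$. So (5) holds again.

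Average (5) over the leaves and seeds. By Lemma 8, the cost is at least $\lambda+s/8-o(1)\cdot s$, which is at least $\lambda$ for large $n$. □

## 6 Exact formulations

Choose $\mathbb K$ with $n\Lambda^2<|\mathbb K|\le2n\Lambda^2$. Two distinct sets have the same value of $\psi_\zeta$ for at most $n$ elements $\zeta$. Hence, for each $w$ and $\lambda$, some $\psi_\zeta$ is injective on $\mathcal L$.

**Lemma 9.** *There is a procedure each of whose leaves satisfies one of the following conditions:*

(i) *It is separated;*

(ii) *It fixes all $|X_i|$, and there is $Q=[Y_1,\dots,Y_k]\in\Omega$ such that, for each $i$, the leaf excludes every member of $\mathcal L\setminus\{Y_i\}$ for $X_i$.*

*Proof.* Ask for $|X_i|$ and $\psi_\zeta(X_i)$ for every $i$. This excludes every set with a different size or a different value of $\psi_\zeta$. If no member of $\mathcal L$ remains for some $i$, then (i) holds.

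Otherwise exactly one member $Y_i$ remains for each $i$. If these sets form a partition, it belongs to $\Omega$ because $|Y_i|=|X_i|$, and (ii) holds. If they do not, read a vertex that lies in none of them or in two of them. Every answer excludes some $Y_i$ for $X_i$, and (i) holds. □

In case (ii), reading any vertex at which $P$ and $Q$ differ gives a separated event.

### 6.1 Hypergraph $k$-cut problem

**Theorem 5.** *Fix $k,q\ge2$. Let $G$ be any hypergraph, and let $\Omega\ne\emptyset$ be defined by any restriction on the sizes of the $k$ components. There is a polyhedron $R$ with an extended formulation of size $m\,n^{O(1)}$ that contains $\chi^{\delta(P)}$ for all $P\in\Omega$ and satisfies*
$$\min_{z\in R}w^{\mathsf T}z\ \ge\ \min\Big\{\min_{P\in\Omega}w(P),\ \min_{\Pi\text{ a $q$-partition}}w(\Pi)\Big\}\qquad\text{for all }w\in\Re_+^E.$$

*Proof.* Take $R$ from Section 2.2, and let $\lambda$ be the right-hand side. Merging components does not increase weight, so (1) holds. Fix a local distribution. By Theorem 4, it suffices to bound the cost of a leaf of type (ii) in Lemma 9.

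For each $Y_i$, read the vertices of the pair $(S_i,T_i)$ given by Lemma 5. An answer that disagrees with $Q$ gives a separated event. Let $A$ be the event that all answers agree. If some $d(Y_i)\ge\lambda$, then $\operatorname{cost}(A)\ge\lambda$ by Lemma 1. So assume that $c(S_i,T_i)=d(Y_i)$ for all $i$.

For $v\in Y_i$, put $x(v)=y(v\in X_i\mid A)$. For $0<\theta<1$, the set $\{v\in Y_i\mid x(v)>\theta\}$ is an $(S_i,T_i)$-set, so its cut weighs at least $d(Y_i)$. Integrating over $\theta$ gives
$$\sum_{e\subseteq Y_i}w(e)\big(\max_ex-\min_ex\big)\ \ge\sum_{e\in\delta(Y_i)}w(e)\big(1-\max_{e\cap Y_i}x\big).\tag{6}$$

As in Lemma 1, a hyperedge $e\subseteq Y_i$ is cut with probability at least $\max_ex-\min_ex$. For $e\in\delta(Q)$, choose a maximizer of $x$ in each non-empty $e\cap Y_i$. If $P$ agrees with $Q$ at these vertices, then $P$ cuts $e$. Hence
$$y(e\in\delta(P)\mid A)\ge1-\sum_{i:\,e\in\delta(Y_i)}\big(1-\max_{e\cap Y_i}x\big).$$
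Multiplying these bounds by $w(e)$, summing, and using (6), we obtain $\operatorname{cost}(A)\ge w(Q)\ge\lambda$. □

**Theorem 6.** *For fixed $k\ge2$ and $h\ge1$, and every hypergraph $G$ with $n\ge kh$, the dominant $D_{k,h}(G)$ has an extended formulation of size $m\,n^{O(1)}$.*

*Proof.* Let $\Omega$ be the set of $h$-size $k$-partitions, and put $q=kh$. Merging the components of a $q$-partition in groups of $h$ gives a member of $\Omega$ of no greater weight. By Theorem 5, every $w\ge0$ has the same minimum over $R$ as over $D_{k,h}(G)$. Both polyhedra have recession cone $\Re_+^E$, so they are equal. □

### 6.2 Submodular system $k$-partition problem

We say that $f:2^V\to\Re$ has *arity at most $\rho$* if $f(X)=\sum_ef_e(X\cap e)$, where $e$ ranges over subsets of at most $\rho$ vertices and each $f_e:2^e\to\Re$ is submodular. The cost of a $k$-partition is $\sum_if(X_i)$.

**Theorem 7.** *Fix $k\ge2$, $h$ and $\rho$, and let $n\ge kh$. There is a linear system of size $n^{O(1)}$, independent of $f$, with the following property. For every $f$ of arity at most $\rho$, the minimum of the linear objective $\sum_e\mathbb E_y\sum_if_e(X_i\cap e)$ over its solutions $y$ equals the minimum cost of an $h$-size $k$-partition.*

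*Proof.* We use the local distributions for the complete graph on $V$, with $\Omega$ the set of $h$-size $k$-partitions and $q=4kh\rho^2(\rho+1)$. Every $P\in\Omega$ gives a solution, so only the lower bound needs proof.

Subtracting constants, assume that $f_e(\emptyset)=0$. For any partition $\Pi$, put
$$F_e(\Pi)=\sum_{Y\in\Pi}f_e(Y\cap e)-f_e(e),\qquad F=\sum_eF_e .$$
By submodularity, $F_e$ is non-negative and does not increase under merging. Let $\mu=\min_{P\in\Omega}F(P)$. We have to show that $\sum_e\mathbb E_yF_e\ge\mu$.

First, we compare $F$ with a graph. The function $g_e(Y)=f_e(Y)+f_e(e\setminus Y)-f_e(e)$ on $2^e$ is symmetric, non-negative and submodular. For distinct $u,v\in e$, let $Y_{uv}$ minimize $g_e$ among the sets containing $u$ but not $v$. Put $w_e(uv)=g_e(Y_{uv})$ and $w=\sum_ew_e$.

Every non-empty $Y\subsetneq e$ equals $\bigcup_{u\in Y}\bigcap_{v\in e\setminus Y}Y_{uv}$. Hence $g_e(Y)\le\sum_{u\in Y,\,v\in e\setminus Y}w_e(uv)$. Adding the components one at a time and using submodularity gives $F_e(\Pi)\le\sum_{Y\in\Pi}g_e(Y\cap e)$. Moreover, $F_e(\Pi)\ge w_e(uv)$ whenever $\Pi$ separates $u$ and $v$. Therefore
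$$w(\Pi)/\rho^2\le F(\Pi)\le2w(\Pi),\tag{7}$$
and these bounds also hold for each $e$ separately.

By (7) and merging, every $kh$-partition has weight at least $\mu/2$. If $\Pi$ has at least $q$ components, its $kh-1$ components with the lightest cuts, together with the rest of $V$, form a $kh$-partition of weight at most $2kh\,w(\Pi)/q$. Thus (1) holds with $\lambda=\rho^2(\rho+1)\mu$. By Theorem 4 and (7), the expectation of $F$ given a separated event is at least $(\rho+1)\mu$.

It remains to condition on a leaf of type (ii) in Lemma 9. Let $v$ maximize the probability $\pi$ that $P$ and $Q$ differ at $v$, and read $v$. The disagreeing answers are separated, so they contribute at least $\pi(\rho+1)\mu$. This suffices if $(\rho+1)\pi\ge1$.

Otherwise, for each $e$, the partitions $P$ and $Q$ agree on $e\cup\{v\}$ with probability at least $1-(\rho+1)\pi$. So the agreeing answer contributes at least $(1-(\rho+1)\pi)F(Q)$. Since $F(Q)\ge\mu$, the total is at least $\mu$. □

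## 7 Concluding remarks

For fixed $k$ and $h$, one linear program of polynomial size solves the $h$-size $k$-cut problem on a given hypergraph of any rank, for all non-negative weights. Theorem 5 also applies to size restrictions that make the problem NP-hard. For example, for each fixed $q$, it gives a polynomial-size relaxation of hypergraph bisection that is exact whenever a minimum bisection weighs no more than a minimum $q$-cut.

Our exponents are large, and we have not tried to reduce them. The program is defined through attainable tuples of query values, and we have not given an efficient algorithm for writing it down. It remains open whether a constant level of the ordinary Sherali–Adams hierarchy, applied after choosing terminals, is already exact. It is also open whether Theorem 7 has an analogue for arbitrary submodular functions, with Lovász extensions in the objective.
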